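# Unbiased Network Statistics from Random Walk Tours via a Minimum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avrachenkov, Ribeiro and Sreedharan showed that random walk tours from a set of seed nodes give an unbiased and strongly consistent estimate of any sum over the edges of a network. We derive their theorem from one observation: a tour, whether or not it ever ends, leaves each node at least as often as it enters it. Applied at a node where the expected traffic per edge is smallest, this shows that the traffic is the same on all edges. No renewal theory, ergodic theorem or stationary distribution is used. The proof also dispenses with the preliminary step of the earlier elementary arguments, which is to show that tours end or have finite mean length.

**Key-words:** Random walk on graphs, Graph sampling, Unbiased estimation, Minimum principle

## 1 Introduction

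Why should a crawler that starts from a few arbitrary users of a social network give a remote friendship the same weight as a nearby one? How much Markov chain theory does it take to see that it does? The main theorem of Avrachenkov, Ribeiro and Sreedharan [3, Theorem 1] guarantees equal weighting on average, provided the crawl is stopped on a return to its seeds. This note gives a direct proof.

Let $G=(V,E)$ be a finite undirected graph, possibly disconnected, and let $f$ be a real function on its edges. The statistic to be estimated is

$$
\mu(G)=\sum_{\{u,v\}\in E} f(u,v). \tag{1}
$$

The crawler knows a set $I_n\subseteq V$ of $n\ge1$ seeds that meets every connected component. It merges the seeds into one *super-node*, runs a random walk from there, and adds up $f$ over $m$ *tours*, that is, trips from the super-node back to itself.

### Contributions

We prove the theorem of [3] for every $G$, $I_n$, $f$ and $m$, including strong consistency. A proof has to establish three facts about a single tour: it ends, its sum is integrable, and that sum has the right mean. We obtain all three at once from one inequality. Unbiasedness uses only the definition of the walk. Consistency uses, in addition, the strong law of large numbers for i.i.d. variables.

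The variance bounds and the posterior approximation in [3] are separate results, and we do not treat them.

### Related Work

Tour estimators were studied by Massoulié et al. [11] and by Cooper, Radzik and Siantos [5]. The super-node estimator is from [3], with conference version [4], and was developed further in [14]. The proof in [3] combines the renewal reward theorem, the long-run transition frequencies of the walk, and Kac's formula for the mean return time.

The underlying identity is classical; see Aldous and Fill [2, Proposition 2.3]. The shortest proof we know, and the closest to ours, is the one given by Aghazadeh [1, Lemma 4]. For a closed walk of finite mean length, he equates arrivals with departures, deduces that the expected traffic per edge is a harmonic function, and applies the maximum principle. We use the same function, and our argument is a sharpening of that one. Both [1] and [2] take finite mean length as a hypothesis. For tours it must be proved beforehand, usually through a geometric tail bound on hitting times [9, Lemma 1.13].

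The other routes we know also need prior input. The cycle formula in [12, Section 1.7] assumes recurrence. The last-exit proof of Douc et al. [6, Theorem 2.1] rests on a separate recurrence lemma. The standard path-reversal argument turns the traffic into a hitting probability, which must then be shown to equal one. Markowsky [10] obtains the mean tour length from the commute time identity for electrical networks.

Our two ingredients are also old. Inequality (5) below is the subinvariance of the occupation measure of an excursion [13, Chapter 5], and the minimum principle is standard discrete potential theory (see [7] for harmonic functions). The simplification comes from applying one directly to the other, before anything is known about returns. As a result, (a) the three Markov chain theorems used in [3] are not needed; (b) the preliminary lemma of the elementary proofs disappears, with no step added in its place; and (c) recurrence and Kac's formula become consequences of the proof.

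Section 2 contains the theorem and its proof, Section 3 works through an example, and Section 4 concludes.

## 2 Network Estimation from Tours

We fix notation in Section 2.1, state the theorem in Section 2.2, and prove it in Section 2.3.

### 2.1 Preliminaries

In a sum over undirected edges, such as (1), each edge appears once. If $f$ depends on the orientation, the term $f(u,v)$ in such a sum stands for $\frac12\big(f(u,v)+f(v,u)\big)$. Split $\mu(G)=\mu_{\rm seed}+\mu_{\rm rest}$, where $\mu_{\rm seed}$ is the sum over the edges with at least one endpoint in $I_n$. The crawler knows $\mu_{\rm seed}$. If $I_n=V$ there is nothing left to estimate, so we assume $I_n\ne V$.

Form the multigraph $G'=(V',E')$ by deleting the edges with both endpoints in $I_n$ and merging $I_n$ into one node $s$, keeping parallel edges. The node $s$ is written $\mathcal S_n$ in [3]. Every node of $G$ has a path to a seed, so $G'$ is connected. On $G'$ we set $f=0$ on the edges at $s$ and leave it unchanged elsewhere.

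Let $\alpha_{uv}=\alpha_{vu}$ be the number of edges between $u$ and $v$ in $G'$, with loops, if any, counted twice. Write $u\sim v$ when $\alpha_{uv}>0$, and put $d_u=\sum_v\alpha_{uv}$. The random walk $X_1=s,X_2,X_3,\dots$ moves from $u$ to $v$ with probability $\alpha_{uv}/d_u$. Its first tour consists of the steps $(X_t,X_{t+1})$ with $t\le\xi$, where

$$
\xi=\inf\{t\ge1: X_{t+1}=s\}.
$$

We allow $\xi=\infty$. Each later tour begins when the previous one ends. The $k$-th tour has length $\xi_k$ and visits $X^{(k)}_1=s,\dots,X^{(k)}_{\xi_k}$ before stepping back to $s$.

### 2.2 Main Result

**Theorem 1** (Avrachenkov, Ribeiro and Sreedharan [3]). *Let $G$ be a finite undirected graph and let $I_n$ meet each of its connected components. Then all tours are finite almost surely, and the estimator*

$$
\hat\mu_m=\frac{d_s}{2m}\sum_{k=1}^m\sum_{t=2}^{\xi_k}f\big(X^{(k)}_{t-1},X^{(k)}_t\big)+\mu_{\rm seed} \tag{2}
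$$

*satisfies $\mathbb E[\hat\mu_m]=\mu(G)$ for every $m\ge1$. Moreover, $\hat\mu_m\to\mu(G)$ almost surely as $m\to\infty$.*

### 2.3 Proof of Theorem 1

Lemma 1 computes the expected traffic of one tour. The theorem then follows by summing over edges and averaging over tours.

**Lemma 1.** *For $u\sim v$, let $N_{uv}$ be the number of steps from $u$ to $v$ in the first tour. Then $\mathbb E[N_{uv}]=\alpha_{uv}/d_s$.*

*Proof.* Define

$$
c(u)=\frac1{d_u}\sum_{t\ge1}\mathbb P(X_t=u,\ t\le\xi)\in[0,\infty]. \tag{3}
$$

The event $\{t\le\xi\}$ says that none of $X_2,\dots,X_t$ equals $s$. Hence $c(s)=1/d_s$. Since this event depends only on the walk up to time $t$, we also have, for $u\sim v$,

$$
\mathbb E[N_{uv}]=\sum_{t\ge1}\mathbb P(X_t=u,\ t\le\xi)\,\frac{\alpha_{uv}}{d_u}=\alpha_{uv}\,c(u). \tag{4}
$$

It remains to show that $c$ is constant.

The tour, finite or not, leaves every node at least as often as it enters it. Indeed, each arrival at a node other than $s$ is followed by a departure, while $s$ is left once and entered at most once. Thus $\sum_{v\sim u}N_{vu}\le\sum_{v\sim u}N_{uv}$, and taking expectations gives

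$$
\sum_{v\sim u}\alpha_{uv}\,c(v)\le d_u\,c(u)\qquad\text{for all }u\in V'. \tag{5}
$$

Let $u$ be any node at which $c$ is smallest. Then $c(u)\le c(s)<\infty$. On the left of (5), every $c(v)$ is at least $c(u)$, and the weights are positive and add up to $d_u$. So $c(v)=c(u)$ for every neighbor $v$ of $u$. As $G'$ is connected, the minimum is attained at every node, and $c\equiv c(s)=1/d_s$. ∎

*Proof of Theorem 1.* Summing Lemma 1 over ordered pairs of adjacent nodes gives $\mathbb E[\xi]=2|E'|/d_s<\infty$. In particular, the first tour ends almost surely.

For a possible finite tour $\gamma$, let $p(\gamma)$ be the product of the transition probabilities along it. We have just shown that $\sum_\gamma p(\gamma)=1$. The first $m$ tours are $\gamma_1,\dots,\gamma_m$ exactly when the walk begins with their concatenation, which has probability $p(\gamma_1)\cdots p(\gamma_m)$. These products sum to one, so all tours end almost surely, and they are i.i.d.

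Let $W_k$ be the inner sum in (2). It omits only the closing step of the tour, on which $f$ vanishes. Therefore $W_1=\sum_{(u,v):\,u\sim v}f(u,v)N_{uv}$, a finite linear combination of integrable variables. Each edge has two orientations, so Lemma 1 gives

$$
\mathbb E[W_1]=\frac1{d_s}\sum_{(u,v):\,u\sim v}\alpha_{uv}f(u,v)=\frac{2}{d_s}\,\mu_{\rm rest}.
$$

Thus $\hat\mu_m$ is the average of the $m$ i.i.d. integrable variables $\frac{d_s}{2}W_k+\mu_{\rm seed}$, each of mean $\mu(G)$. This proves unbiasedness. Consistency follows from the strong law of large numbers: averages of i.i.d. integrable random variables converge almost surely to their mean [8, Theorem 2.4.1]. ∎

**Remark 1.** The choice of the minimum is what saves a lemma. At a maximum of $c$, inequality (5) holds automatically and says nothing. To argue there, one needs equality in (5) and a finite maximum, which is what the usual bound on return times supplies. At a minimum the inequality suffices, and the value is finite because $c(s)=1/d_s$. Up to that point the proof handles only sums of nonnegative terms and never subtracts, so infinite values cause no difficulty.

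## 3 Illustrative example

The dumbbell graph, also considered in [3], shows how differently the equal averages of Lemma 1 can arise. Join two copies of $K_r$, $r\ge3$, by a single bridge. Let $R$ be the number of steps that a tour takes along edges of the right clique.

First take one seed, in the left clique and off the bridge, so that $d_s=r-1$. The right clique has $r(r-1)$ oriented edges, and Lemma 1 gives $\mathbb E[R]=r$. The same lemma, applied to the bridge, gives $\mathbb P(R>0)\le1/(r-1)$. Hence

$$
\mathbb E[R\mid R>0]\ge r(r-1).
$$

The right clique receives its correct weight through rare, long tours.

Now add a seed in the right clique, again off the bridge. Then $d_s=2(r-1)$ and $\mathbb E[R]=r/2$. The first step goes into the right clique with probability $1/2$, so

$$
\mathbb E[R\mid R>0]\le r.
$$

The correct weight now comes from frequent, short tours. The proof of Lemma 1 covers both cases alike, because it never estimates how long a return takes.

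## 4 Conclusions

The tour estimator of [3] is unbiased because a tour cannot enter a node more often than it leaves it. On a finite connected graph this forces the expected traffic per edge to be constant, and the first step of the tour fixes the constant at $1/d_s$. Finiteness of the tours and integrability of the estimator follow from the same count, and the strong law of large numbers then gives consistency.
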